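# The Optimal Composition Rate of Quantum Pufferfish Privacy under PPT Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how quickly quantum pufferfish privacy (QPP) degrades under parallel composition when the adversary is restricted to positive-partial-transpose (PPT) measurements. The composability theorem of Nuradha, Goldfeld, and Wilde gives the parameter $k\varepsilon$ for $k$ mechanisms that are each $\varepsilon$-QPP, provided that their outputs are measured separately. We allow a joint PPT measurement on all outputs. We assume that the outputs are PPT states, and show that composition can fail completely otherwise. For small $\varepsilon$, a fixed additive slack, and large $k$, the optimal parameter is
$$
\Theta\!\left(k\varepsilon\,\frac{\ln\ln(1/\varepsilon)}{\sqrt{\ln(1/\varepsilon)}}\right),
$$
uniformly over all dimensions. Thus the additive rule can be improved by an unbounded factor, while the advanced composition rule, whose leading term is of order $k\varepsilon^2$, is false in this setting. The upper bound extends to unequal parameters, approximate privacy, and adaptively chosen mechanisms.

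**Index Terms.** Composability, partial transpose, pufferfish privacy, quantum data hiding, quantum differential privacy.

## I. Introduction

A privacy guarantee is of limited use unless it survives repeated releases. For classical differential privacy (DP) [1], this question is well understood. At a fixed additive slack, the privacy parameter of $k$ composed $\varepsilon$-DP mechanisms is $O(k\varepsilon^2+\sqrt k\,\varepsilon)$ for $\varepsilon\le1$ [2]. This is known as advanced composition, and the exact optimum was found in [3].

Quantum DP [4], [5] requires privacy against every measurement on the output of a channel. Building on classical pufferfish privacy [6], Nuradha, Goldfeld, and Wilde [7] introduced quantum pufferfish privacy (QPP), in which the designer also specifies the measurements available to the adversary. They proved that QPP parameters add under parallel composition when the adversary uses product measurements [7, Theorem 1]. They treated joint measurements for mechanisms that are private against all measurements [7, Theorem 2], and asked for tight characterizations of parallel composability.

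Later work concentrated on mechanisms that are private against all measurements. For these, the parameters $(\sum_i\varepsilon_i,\,1-\prod_i(1-\delta_i))$ were established in [8], and advanced composition for pure privacy in [9]. The setting in which one register of an entangled input changes was studied in [10]. For restricted measurement classes, the optimal parameters of a single release were characterized in [11]. See also [12], [13] for many-copy state discrimination under locality constraints.

In this paper, we find the order of the optimal composition rate for mechanisms that are only assumed private against positive-partial-transpose (PPT) measurements.

### A. Motivation

Suppose that every release is split between two parties, Alice and Bob, who can use local operations and classical communication (LOCC). PPT measurements form the standard tractable relaxation of LOCC, and privacy against them can be certified by a semi-definite program [11]. Two issues arise when several releases are made.

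**Joint measurements across releases.** Alice can store her shares of all releases and process them together, and so can Bob. The locality constraint separates the two parties, but does not separate the releases. A guarantee against product measurements does not cover this adversary.

**Privacy from data hiding.** Two outputs can be private against PPT measurements and yet be nearly orthogonal, as in quantum data hiding [14]. Composition theorems that assume privacy against all measurements then give no useful information.

### B. Contributions

We prove a composition theorem against joint PPT measurements for mechanisms with PPT outputs (Theorem 1). It multiplies the sum $\sum_i\varepsilon_i$ in [7, Theorem 1] by a factor of order $\ln\ln(1/\varepsilon)/\sqrt{\ln(1/\varepsilon)}$, where $\varepsilon=\max_i\varepsilon_i$. The price is an additive slack and a term independent of the number of releases. The proof extends the acceptance probability of a test to a polynomial in three complex variables. Positivity of the test controls this polynomial in one region, and positivity of its partial transpose controls it in another.

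We then show that this factor is optimal, including the double logarithm (Theorem 2). The mechanism is explicit, and the test is built from a contour integral. An elementary test for the same mechanism refutes advanced composition after only $O(1/\varepsilon)$ releases (Proposition 1).

### C. Organization

Section II collects definitions and known facts. Section III states the main results. The upper bound is proved in Section IV and the lower bound in Section V, with two analytic arguments deferred to the appendices. Section VI concludes.

## II. Preliminaries and Background

### A. Notation

All systems are finite-dimensional and divided between Alice and Bob. We write $X^\Gamma$ for the transpose of $X$ on all of Alice's systems, in a fixed product basis. A state $\rho$ is PPT if $\rho^\Gamma\ge0$. The trace and operator norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $\mathrm i$ is the imaginary unit. Unspecified constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, are absolute.

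### B. PPT Measurements

The set of PPT measurement operators is
$$
\mathcal M_{\rm PPT}:=\{M:\ 0\le M\le I,\ 0\le M^\Gamma\le I\}.
$$
It contains all LOCC measurement operators. We use three facts about it.

First, for $M\in\mathcal M_{\rm PPT}$ and every operator $X$, Hermitian or not,
$$
|\operatorname{Tr}[MX]|\le\min\{\|X\|_1,\|X^\Gamma\|_1\}. \tag{1}
$$

Second, if $M\in\mathcal M_{\rm PPT}$ acts on two bipartite systems and $\omega$ is a PPT state of the second, then
$$
\operatorname{Tr}_2[M(I\otimes\omega)]\in\mathcal M_{\rm PPT}. \tag{2}
$$
Indeed, the partial transpose of this operator is $\operatorname{Tr}_2[M^\Gamma(I\otimes\omega^\Gamma)]$. Compatibility properties of this kind appear in [15].

Third, for states $\rho,\sigma$ and $\gamma\ge1$, we have [11, Proposition 3]
$$
\max_{M\in\mathcal M_{\rm PPT}}\operatorname{Tr}[M(\rho-\gamma\sigma)]
=\min_{Y_1,\dots,Y_4\ge0}\big\{\operatorname{Tr}[Y_3+Y_4]:\ \gamma\sigma-\rho=Y_1-Y_3+(Y_2-Y_4)^\Gamma\big\}. \tag{3}
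$$
Here the slack of the inequality constraint in [11] has been absorbed into $Y_1$. The minimum is attained because $M=I/2$ is strictly feasible.

### C. Quantum Pufferfish Privacy

A QPP framework consists of a family $\mathcal S$ of secrets (sets of states), a symmetric set $\mathcal Q\subseteq\mathcal S\times\mathcal S$, a set $\Theta$ of prior distributions on states, and a set $\mathcal M$ of measurement operators. Given a prior, $\rho^{\mathcal R}$ denotes the average state conditioned on the secret $\mathcal R$.

**Definition 1** (QPP [7]). A channel $\mathcal A$ is $(\varepsilon,\delta)$-QPP in $(\mathcal S,\mathcal Q,\Theta,\mathcal M)$ if
$$
\operatorname{Tr}[M\mathcal A(\rho^{\mathcal R})]\le e^\varepsilon\operatorname{Tr}[M\mathcal A(\rho^{\mathcal T})]+\delta
$$
for every prior in $\Theta$, every pair $(\mathcal R,\mathcal T)\in\mathcal Q$ of secrets with positive probability, and every $M\in\mathcal M$. It is $\varepsilon$-QPP if this holds with $\delta=0$.

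We say that $\mathcal A$ *has PPT outputs* if all the states $\mathcal A(\rho^{\mathcal R})$ above are PPT. This includes every mechanism with separable outputs.

As in [7], parallel composition acts on independent inputs and uses the set $\mathcal Q^{(k)}$ of $k$-tuples of pairs $(\mathcal R_i,\mathcal T_i)\in\mathcal Q$. The two outputs to be compared are $\bigotimes_i\rho_i^+$ and $\bigotimes_i\rho_i^-$, where
$$
\rho_i^+:=\mathcal A_i(\rho^{\mathcal R_i}),\qquad \rho_i^-:=\mathcal A_i(\rho^{\mathcal T_i}). \tag{4}
$$
For the composed mechanism, $\mathcal M_{\rm PPT}$ refers to the cut between all of Alice's shares and all of Bob's.

## III. Composability of QPP under PPT Measurements

### A. The Role of PPT Outputs

Some assumption on the outputs is needed, since one release may supply the entanglement that unlocks another.

**Example 1.** Let $H$ be a symmetric $d\times d$ Hadamard matrix, with $d$ a power of two. Using an operator familiar from [16], define states
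$$
\zeta_\pm\propto\sum_{i\ne j}\big(|ij\rangle\langle ij|\pm H_{ij}|ij\rangle\langle ji|\big)+d^{3/4}\sum_i|ii\rangle\langle ii|.
$$
Their normalized trace distance tends to one as $d\to\infty$. Their partial transposes differ only on the span of the vectors $|ii\rangle$. There they are proportional to $d^{3/4}I\pm H_0$, where $H_0$ is the off-diagonal part of $H$ and $\|H_0\|_\infty\le\sqrt d+1$. Encoding a bit as $\zeta_\pm$ is therefore $O(d^{-1/4})$-QPP against $\mathcal M_{\rm PPT}$.

A mechanism that always outputs a maximally entangled state is $0$-QPP. Given both outputs, Alice teleports her share of $\zeta_\pm$ to Bob, who recovers the bit with probability tending to one.

For PPT outputs, the usual hybrid argument provides a baseline.

**Lemma 1** (Hybrid bound). *Let $\sigma_i,\tau_i$ be PPT states and $\mu\ge0$. Suppose that $\operatorname{Tr}[M\sigma_i]+\mu\le e^{t_i}(\operatorname{Tr}[M\tau_i]+\mu)$ for all $M\in\mathcal M_{\rm PPT}$. Then, for every joint $M\in\mathcal M_{\rm PPT}$,*
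$$
\operatorname{Tr}\Big[M\bigotimes_i\sigma_i\Big]+\mu\le e^{\sum_it_i}\Big(\operatorname{Tr}\Big[M\bigotimes_i\tau_i\Big]+\mu\Big).
$$

*Proof.* Replace the factors one at a time, using (2) for the factors held fixed. ∎

For $(\varepsilon_i,\delta_i)$-QPP mechanisms with $\varepsilon_i>0$, set
$$
\Sigma:=\sum_{i=1}^k\varepsilon_i,\qquad \mu:=\max_i\frac{\delta_i}{e^{\varepsilon_i}-1}. \tag{5}
$$
Lemma 1 applies with $t_i=\varepsilon_i$ and yields the parameters $(\Sigma,(e^\Sigma-1)\mu)$.

### B. Optimal Composition Rate

From now on, $\Lambda:=\ln(1/\varepsilon)$.

**Theorem 1** (Parallel composability under PPT measurements). *There are constants $C,\varepsilon_0>0$ with the following property. For $i\in\{1,\dots,k\}$, let $\mathcal A_i$ have PPT outputs and be $(\varepsilon_i,\delta_i)$-QPP in $(\mathcal S,\mathcal Q,\Theta,\mathcal M_{\rm PPT})$, where $0<\varepsilon_i\le\varepsilon\le\varepsilon_0$. Then, for every $\eta\in(0,1/8]$, the mechanism $\bigotimes_i\mathcal A_i$ is $(\varepsilon',\eta+e^{\varepsilon'}\mu)$-QPP in $(\mathcal S,\mathcal Q^{(k)},\Theta,\mathcal M_{\rm PPT})$, where $\mu$ is given by (5) and*
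$$
\varepsilon':=C\,\frac{\ln\Lambda}{\sqrt\Lambda}\sum_{i=1}^k\varepsilon_i+\ln\Lambda\cdot\ln\frac1\eta. \tag{6}
$$
*In particular, it is $(\varepsilon',\eta)$-QPP when all $\delta_i$ vanish.*

Let $\varepsilon^\star(k,\varepsilon,\eta)$ be the least $\varepsilon'\ge0$ such that every composition of $k$ $\varepsilon$-QPP mechanisms with PPT outputs is $(\varepsilon',\eta)$-QPP. Both guarantees refer to $\mathcal M_{\rm PPT}$, and the secrets, priors, and dimensions are arbitrary.

**Theorem 2** (Matching lower bound). *There are constants $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $\eta\in[0,1/2]$, and $k\ge C\sqrt\Lambda/\varepsilon$,*
$$
\varepsilon^\star(k,\varepsilon,\eta)\ge c\,k\varepsilon\,\frac{\ln\Lambda}{\sqrt\Lambda}.
$$

The two theorems together give the following characterization.

**Corollary 1** (Optimal rate). *There are constants $C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $\eta\in(0,1/8]$, and $k\ge C\varepsilon^{-1}\sqrt\Lambda\,\ln(1/\eta)$,*
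$$
\varepsilon^\star(k,\varepsilon,\eta)=\Theta\!\left(k\varepsilon\,\frac{\ln\ln(1/\varepsilon)}{\sqrt{\ln(1/\varepsilon)}}\right).
$$

**Remark 1** (Comparison to existing results). For pure privacy and PPT outputs, Theorem 1 covers a larger class of adversaries than the PPT instance of [7, Theorem 1], and its cost per release is $o(\varepsilon)$ in place of $\varepsilon$. The bounds in [7, Theorem 2], [8], and [9] assume that each release is private against all measurements. Under that assumption, the cost per release is $O(\varepsilon^2)$. Theorem 2 shows that privacy against PPT measurements does not give $O(\varepsilon^{1+a})$ for any $a>0$.

**Remark 2** (Scope). Our constants are not optimized, and (6) is smaller than $\Sigma$ only for very small $\varepsilon$. When some $\delta_i>0$, Theorem 1 replaces $\Sigma$ by $\varepsilon'$ in both parameters of the hybrid bound, up to an additive $\eta+\mu$ in the second. We do not claim that this dependence on the $\delta_i$ is optimal.

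## IV. Privacy of Composed Mechanisms

### A. A Complex Family of Operators

We embed the segment between $\rho_i^-$ and $\rho_i^+$ into a three-parameter family. The operators $W_\pm$ below come from the classical reduction to randomized response [3]. Here they need not be positive, even when $\delta_i=0$. Let $\mathcal I:=[-1/2,1/2]$.

**Lemma 2** (Complex extension). *In the setting of Theorem 1, suppose that $\mu\le1$. For each pair in (4), there is an affine operator-valued map $X_i$ on $\mathbb C^3$ such that*
$$
X_i(0,t,t)=\tfrac{1+t}2\rho_i^++\tfrac{1-t}2\rho_i^-.
$$
*Moreover, if $\operatorname{Re}a\ge0$, $2\le|a|\le1/(2\varepsilon)$, and $y\in\mathcal I$, then*
$$
\max\big\{\|X_i(a,x,y)\|_1,\ \|X_i(-a,y,x)^\Gamma\|_1\big\}\le e^{\varepsilon_iu}
$$
*in each of the following cases:*

1. *$x\in\mathcal I$ and $u=(\operatorname{Im}a)^2/|a|+2\mu|a|$;*
2. *$a$ is real, $x\in\mathbb C$, and $u=|x-y|^2/a+\mu a$.*

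*Proof.* We omit the index $i$ on operators. Set $\theta:=\tanh(\varepsilon_i/2)\le\varepsilon_i/2$, $\tau:=(\rho^++\rho^-)/2$, $\Delta:=(\rho^+-\rho^-)/2$, and
$$
W_\pm:=\frac{e^{\varepsilon_i}\rho^\pm-\rho^\mp}{e^{\varepsilon_i}-1}=\tau\pm\frac\Delta\theta.
$$
Since $\mathcal Q$ is symmetric, the left side of (3), with $\gamma=e^{\varepsilon_i}$, is at most $\delta_i$ for both orderings of the pair. Taking the trace of the constraint shows that an optimizer satisfies $\sum_j\operatorname{Tr}[Y_j]\le e^{\varepsilon_i}-1+2\delta_i$. Hence there are Hermitian $P_\pm,Q_\pm$ with
$$
W_\pm=P_\pm+Q_\pm,\qquad\|P_\pm\|_1+\|Q_\pm^\Gamma\|_1\le1+2\mu.
$$
Define $\pi_\pm:=P_\pm+\operatorname{Tr}[Q_\pm]\tau$ and $\kappa_\pm:=Q_\pm+\operatorname{Tr}[P_\pm]\tau$. As $\tau$ is a PPT state,
$$
\|\pi_\pm\|_1\le1+2\mu,\qquad\|\kappa_\pm^\Gamma\|_1\le1+2\mu,\qquad\pi_\pm+\kappa_\pm=2\tau\pm\Delta/\theta. \tag{7}
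$$
With $\xi:=x-y$, put
$$
\begin{aligned}
X(a,x,y)&:=\sum_\pm\frac{1-\theta a\pm y}{2}\rho^\pm+\sum_\pm\frac{\theta(a\pm\xi)}2\pi_\pm\\
&\phantom{:}=\sum_\pm\frac{1+\theta a\pm x}{2}\rho^\pm-\sum_\pm\frac{\theta(a\pm\xi)}2\kappa_\pm.
\end{aligned}
$$
The two expressions agree by the last identity in (7). Thus $X(-a,y,x)$ is obtained from the first expression by replacing $\pi_\pm$ with $\kappa_\pm$.

We have $|\theta a|\le1/4$, so $\operatorname{Re}(1-\theta a\pm y)\ge1/4$. Let $s:=(|a+\xi|+|a-\xi|)/2$. Apply the triangle inequality, (7), and the bound $|z|\le\operatorname{Re}z+(\operatorname{Im}z)^2/(2\operatorname{Re}z)$ for $\operatorname{Re}z>0$. Both norms in the statement are then at most
$$
1+\theta\left[\frac{(\operatorname{Im}a)^2}{2|a|}+s-\operatorname{Re}a+2\mu s\right]. \tag{8}
$$

In case 1, $\xi\in[-1,1]$ and $2\le|a|\le s\le3|a|/2$. The equation of the ellipse through $a$ with foci $\pm\xi$ gives
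$$
s^2-(\operatorname{Re}a)^2=\frac{s^2}{s^2-\xi^2}(\operatorname{Im}a)^2\le\frac43(\operatorname{Im}a)^2.
$$
Therefore $s-\operatorname{Re}a\le4(\operatorname{Im}a)^2/(3|a|)$.

In case 2, $s\le\sqrt{a^2+|\xi|^2}\le a+|\xi|^2/(2a)$. In either case, the bracket in (8) is at most $2u$, and the claim follows. ∎

### B. Two Analytic Estimates

The first estimate is the source of the factor $1/\sqrt\Lambda$, since its two terms balance when $R$ is of order $\sqrt\Lambda$.

**Lemma 3** (Logarithmic gain). *Let $\Lambda\ge4$, and let $\varphi$ be subharmonic on $\mathbb C$ with*
$$
\varphi(a)\le\frac{(\operatorname{Im}a)^2}{|a|}+\frac{2|a|}{\Lambda^2}\qquad\text{for }2\le|a|\le e^\Lambda/2.
$$
*If $2\le R\le e^{\Lambda/2}$, then $\varphi(a)\le66R/\Lambda+4/R$ for all $|a|\le R$.*

*Proof.* See Appendix A. ∎

For a real interval $\mathcal J$ with center $z_0$ and half-length $d$, let $j_{\mathcal J}(u):=z_0+d(u+u^{-1})/2$. For $K\ge1$, the set
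$$
\mathcal J_K:=j_{\mathcal J}(\{1\le|u|\le K\})
$$
is the filled ellipse with center $z_0$ and semi-axes $d(K\pm K^{-1})/2$. The next lemma is a form of Bernstein's classical theorem on separately analytic functions (see [17]).

**Lemma 4** (Cross estimate). *Let $\mathcal J,\mathcal J'$ be real intervals and $f$ a polynomial in two variables. If $|f|\le B$ on $\mathcal J_{KK'}\times\mathcal J'$ and on $\mathcal J\times\mathcal J'_{KK'}$, then $|f|\le B$ on $\mathcal J_K\times\mathcal J'_{K'}$.*

*Proof.* Fix $1\le|u|\le K$ and $1\le|v|\le K'$. The function $z\mapsto f(j_{\mathcal J}(uz),j_{\mathcal J'}(v/z))$ is bounded by $B$ on the circles $|z|=1/|u|$ and $|z|=|v|$. By the maximum principle, it is bounded by $B$ at $z=1$. ∎

### C. Proof of Theorem 1

Let $K:=4\cdot64^2$. Choose $\varepsilon_0$ so that $\sqrt\Lambda\ge4e$ and $K\sqrt\Lambda\le e^{\Lambda/2}$ for all $\varepsilon\le\varepsilon_0$. Since $\eta\le1/8$, we have $e^{\varepsilon'}\ge\Lambda^2$. The claim is therefore trivial if $\mu>\Lambda^{-2}$, and we assume $\mu\le\Lambda^{-2}$.

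Fix the pairs in (4) and a joint $M\in\mathcal M_{\rm PPT}$. Define the polynomials
$$
F(a,x,y):=\operatorname{Tr}\Big[M\bigotimes_iX_i(a,x,y)\Big],\qquad g(t):=F(0,t,t).
$$
The probabilities to be compared are $p:=g(1)$ and $q:=g(-1)$.

*Step 1: the variable $a$.* Fix $x,y\in\mathcal I$. Combine case 1 of Lemma 2 with (1), using the first bound in (1) when $\operatorname{Re}a\ge0$ and the second when $\operatorname{Re}a\le0$. This shows that $\varphi(a):=\Sigma^{-1}\ln|F(a,x,y)|$ satisfies the hypothesis of Lemma 3. Taking $R=K\sqrt\Lambda$ gives, for a constant $C_1$,
$$
|F(a,x,y)|\le B:=e^{C_1\Sigma/\sqrt\Lambda}\qquad\text{for }|a|\le K\sqrt\Lambda,\quad x,y\in\mathcal I. \tag{9}
$$

*Step 2: the variables $x$ and $y$.* Let $\mathcal J:=[\sqrt\Lambda,3\sqrt\Lambda]$ and fix $y\in\mathcal I$. Regard $F(a,x,y)$ and $F(-a,y,x)$ as polynomials in $(a,x)$. By (9), both are bounded by $B$ on $\mathcal J_K\times\mathcal I$. By (1) and case 2 of Lemma 2, both are bounded by $B$ on $\mathcal J\times\mathcal I_K$, after enlarging $C_1$.

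Since $0\in\mathcal J_4$, Lemma 4 gives $|F(0,\cdot,\cdot)|\le B$ on $\mathcal I_{64^2}\times\mathcal I$ and on $\mathcal I\times\mathcal I_{64^2}$. A second application gives the same bound on $\mathcal I_{64}\times\mathcal I_{64}$. In particular,
$$
|g(t)|\le B\qquad\text{for all complex }t\text{ with }|t|\le8. \tag{10}
$$

*Step 3: comparison of the endpoints.* Let $\lambda:=\Lambda^{-1/2}$ and $\mathcal K:=[-1,-1+2\lambda]$. For $t\in\mathcal K$, the state $X_i(0,t,t)$ is a mixture of $\rho_i^-$ and $\rho_i^+$ with weight at most $\lambda$ on the latter. Since $1+\lambda(e^{\varepsilon_i}-1)\le e^{2\lambda\varepsilon_i}$, Lemma 1 yields
$$
0\le g(t)\le e^{2\lambda\Sigma}(q+\mu)\qquad\text{for }t\in\mathcal K. \tag{11}
$$
The ellipse $\mathcal K_{4/\lambda}$ contains $1$, and $\mathcal K_{4e/\lambda}$ lies in the disc $|t|\le8$. Apply Hadamard's three-circles theorem to $g\circ j_{\mathcal K}$ with radii $1$, $4/\lambda$, and $4e/\lambda$. With $\ell:=\ln(4e/\lambda)\le\ln\Lambda$, the bounds (10) and (11) give
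$$
p^{\ln\Lambda}\le p^\ell\le B^{\ell-1}e^{2\lambda\Sigma}(q+\mu)\le\exp\!\Big(C\Sigma\frac{\ln\Lambda}{\sqrt\Lambda}\Big)(q+\mu),
$$
where $C:=C_1+2$. If $p>\eta$, then $p\le(p/\eta)^{\ln\Lambda}\le e^{\varepsilon'}(q+\mu)$. Thus $p\le e^{\varepsilon'}q+\eta+e^{\varepsilon'}\mu$ in all cases. ∎

**Remark 3** (Adaptive composition). Suppose that, after each release, the adversary applies a finite instrument $\{\mathcal E_z\}$ to everything it holds, where each $\Gamma\circ\mathcal E_z\circ\Gamma$ is completely positive. This includes LOCC with local quantum memories. The outcomes so far select the next mechanism, which acts on a fresh independent input. If every possible $i$th mechanism satisfies the hypotheses of Theorem 1, then its conclusion still holds.

To see this, define $F$ by supplying, in round $i$, the operator $X_i(a,x,y)$ of the selected mechanism. An instrument that records its outcome does not increase the trace norm, and neither does its conjugate by $\Gamma$. Appending $X_i$ multiplies the relevant norm by at most the bound of Lemma 2. Steps 1 and 2 are therefore unchanged.

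When all other rounds receive PPT states, (2) shows that the acceptance probability is an average, over histories before round $i$, of PPT tests on the $i$th release. The hybrid argument thus still gives (11), and Step 3 applies.

## V. A Mechanism Attaining the Worst-Case Rate

### A. Construction

We need a projector that is nearly negated by the partial transpose, and an observable on its range whose partial transpose is small. The projector comes from anticommuting unitaries. Projectors of this kind are also used in [18] to study spectra of partial transposes.

**Lemma 5** (Building block). *For every integer $n\ge6$, there are projectors $\Pi\le\Pi_0$ and $\Pi_1$, with $\Pi_0\Pi_1=0$, and traceless Hermitian operators $D,E$ on a bipartite system such that*
$$
D^2=\Pi,\quad E^2=\frac{\Pi_1}{n^2},\quad\Pi^\Gamma=\frac2n\Pi_0-\Pi,\quad D^\Gamma=E,\quad\Pi_0^\Gamma=\Pi_0,\quad\Pi_1^\Gamma=\Pi_1.
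$$
*With $d:=\operatorname{Tr}[\Pi]>0$, we have $\operatorname{Tr}[\Pi_0]=nd$ and $\operatorname{Tr}[\Pi_1]=n^2d$. All five operators commute.*

*Proof.* On $n$ qubits, let $\gamma_i:=\sigma_Z^{\otimes(i-1)}\otimes\sigma_X\otimes I^{\otimes(n-i)}$, where $\sigma_X,\sigma_Z$ are Pauli matrices. These are pairwise anticommuting Hermitian unitaries. They satisfy $\gamma_i|x\rangle=\pm|x\oplus e_i\rangle$, where $e_i$ is the $i$th unit vector.

Let $f\in\{0,1\}$, $\bar f:=1-f$, $c,x\in\{0,1\}^n$, and $i,j\in\{1,\dots,n\}$. Alice's basis vectors are $|f,c,i\rangle$ and Bob's are $|f,c\rangle\otimes|x\rangle$. The vectors
$$
|\psi_{f,c,x}\rangle:=\frac1{\sqrt n}\sum_i|f,c,i\rangle\otimes|f,c\rangle\otimes\gamma_i|x\rangle
$$
are orthonormal. Let $\Pi$ project onto their span, and set
$$
D:=\sum_{f,c,x}|\psi_{f,c,x}\rangle\langle\psi_{\bar f,x,c}|.
$$
The map $(f,c,x)\mapsto(\bar f,x,c)$ is an involution without fixed points. Hence $D$ is Hermitian and traceless, and $D^2=\Pi$.

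Let $\Pi_0$ project onto the basis vectors on which Alice's and Bob's labels $(f,c)$ agree. In each such block, $\Pi$ equals $n^{-1}\sum_{i,j}|i\rangle\langle j|\otimes\gamma_i\gamma_j$. Anticommutation gives $\Pi+\Pi^\Gamma=2\Pi_0/n$.

Transposing Alice's part of $D$ gives
$$
E:=D^\Gamma=\frac1n\sum_{f,c,x,i,j}|\phi_{f,c,x,i,j}\rangle\langle\phi_{\bar f,x,c,j,i}|,
$$
where
$$
|\phi_{f,c,x,i,j}\rangle:=|\bar f,x,j\rangle\otimes|f,c\rangle\otimes\gamma_i|x\rangle.
$$
Up to signs, these are distinct product basis vectors, because $x$ and $x\oplus e_i$ determine $i$. Let $\Pi_1$ project onto their span, so that $E^2=\Pi_1/n^2$. Alice's and Bob's first labels differ on these vectors, so $\Pi_0\Pi_1=0$.

Both $\Pi_0$ and $\Pi_1$ are diagonal, and the traces follow by counting, with $d=2\cdot4^n$. Commutativity follows from the support relations. ∎

Given $\varepsilon\in(0,1]$, set $n:=\lceil4/\varepsilon\rceil+2$ and
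$$
\omega_\pm:=\frac1{2nd}\Big(\Pi_0+\frac{\Pi_1}n\pm(D+E)\Big). \tag{12}
$$
These are states, since $\pm D\le\Pi_0$ and $\pm E\le\Pi_1/n$. They are invariant under $\Gamma$, and hence PPT. For $M\in\mathcal M_{\rm PPT}$, the bound $\pm D\le\Pi$ gives
$$
|\operatorname{Tr}[M(D+E)]|\le\operatorname{Tr}[M\Pi]+\operatorname{Tr}[M^\Gamma\Pi]=\frac2n\operatorname{Tr}[M\Pi_0].
$$
Therefore
$$
\operatorname{Tr}[M\omega_\pm]\le\frac{n+2}{n-2}\operatorname{Tr}[M\omega_\mp]\le e^\varepsilon\operatorname{Tr}[M\omega_\mp].
$$

Our mechanism reads a uniformly random bit, whose two values are the secrets, and prepares $\omega_+$ or $\omega_-$. It is $\varepsilon$-QPP against $\mathcal M_{\rm PPT}$ and has PPT outputs. By (12), measuring $D$ in the state $\omega_\pm$ gives
$$
\pm1\ \text{ with probability }\tfrac1{2n},\qquad0\ \text{ otherwise}. \tag{13}
$$

### B. Failure of Advanced Composition

**Proposition 1** (Linear loss at small slack). *Let $\varepsilon\in(0,1]$, $n=\lceil4/\varepsilon\rceil+2$, and $k=32nb$ for an integer $b\ge1$. If $0\le\eta\le\frac12(2n)^{-2b}$, then*
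$$
\varepsilon^\star(k,\varepsilon,\eta)\ge b\ln4\ge k\varepsilon/200.
$$

*Proof.* Let $V$ be the projector $(\Pi+D)/2$. On $m:=32n$ releases, set
$$
Z:=\sum_{i\ne j}V^{(i)}V^{(j)}+32I,
$$
where superscripts indicate the release. Then $0\le Z\le m^2I$.

Each eigenvalue $v$ of $V^\Gamma=\Pi_0/n-\Pi/2+E/2$ equals $1/n-1/2$ or lies in $[-1/n,1/n]$. In both cases, $v^2\le-v/2+2/(3n)$. Writing $y:=\sum_iv_i$, every eigenvalue of $Z^\Gamma$ has the form
$$
y^2-\sum_iv_i^2+32\ \ge\ y^2+\frac y2-\frac{64}3+32\ >\ 0,
$$
and is at most $m^2/4+32\le m^2$. Thus $M:=Z/m^2\in\mathcal M_{\rm PPT}$.

By (13), $M$ accepts $\omega_-^{\otimes m}$ with probability $q=32/m^2$, and $\omega_+^{\otimes m}$ with probability $p\ge(2n)^{-2}=8q$. Applying $(\varepsilon',\eta)$-QPP to $M^{\otimes b}$ gives $e^{\varepsilon'}\ge p^b/(2q^b)\ge4^b$. Finally, $n\le7/\varepsilon$ implies $k\varepsilon\le224b$. ∎

For $b=1$ and $\eta=1/(8n^2)$, the privacy parameter is at least $\ln4$. The advanced composition formula would give $O(\sqrt{\varepsilon\ln(1/\varepsilon)})$, which tends to zero.

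### C. Proof of Theorem 2

The preceding test rarely accepts. To handle a fixed slack, we need a test that accepts with constant probability.

**Proposition 2** (Block test). *There are constants $c_0,C_0>0$ such that the following holds for all sufficiently large $n$. With $T:=\lceil5\sqrt{\ln n}\,\rceil$ and $m:=2nT$, some $M\in\mathcal M_{\rm PPT}$ satisfies*
$$
\operatorname{Tr}[M\omega_+^{\otimes m}]\ge c_0,\qquad\operatorname{Tr}[M\omega_-^{\otimes m}]\le C_0/T.
$$

*Proof.* See Appendix B. ∎

Apply $\{M,I-M\}$ to $b:=\lfloor k/m\rfloor$ disjoint blocks, and accept if at least $c_0b/2$ blocks accept. This test and its complement are sums of tensor products of operators in $\mathcal M_{\rm PPT}$, so the test belongs to $\mathcal M_{\rm PPT}$.

Since $m=\Theta(\sqrt\Lambda/\varepsilon)$, a suitable constant in the hypothesis on $k$ ensures $b\ge16/c_0$. By Chebyshev's inequality, the test accepts $\omega_+^{\otimes k}$ with probability at least $3/4$. For $T\ge C_0$, a union bound shows that it accepts $\omega_-^{\otimes k}$ with probability at most $2^b(C_0/T)^{c_0b/2}$. Hence $(\varepsilon',\eta)$-QPP with $\eta\le1/2$ requires
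$$
e^{\varepsilon'}\ge\tfrac14\,2^{-b}\,(T/C_0)^{c_0b/2}.
$$
For small enough $\varepsilon_0$, this gives $\varepsilon'\ge(c_0/4)\,b\ln T$. The theorem follows because $b\ge k/(2m)$ and $T=\Theta(\sqrt\Lambda)$. ∎

## VI. Concluding Remarks and Future Directions

We determined the order of the optimal parallel composition rate of pure QPP for PPT measurements and PPT outputs. The cost per release is $\Theta(\varepsilon\ln\ln(1/\varepsilon)/\sqrt{\ln(1/\varepsilon)})$. A guarantee certified only against PPT measurements can therefore degrade much faster under repetition than one certified against all measurements.

The leading constant and the optimal dependence on the $\delta_i$ remain open. We have not shown that the tests in Section V can be implemented by LOCC, or that the lower bound can be attained with separable outputs. Finding the composition rate for LOCC measurements and separable outputs is a natural next step.

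## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *Proc. TCC*, 2006.

[2] C. Dwork, G. N. Rothblum, and S. Vadhan, "Boosting and differential privacy," *Proc. FOCS*, 2010.

[3] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[4] L. Zhou and M. Ying, "Differential privacy in quantum computation," *Proc. IEEE CSF*, 2017.

[5] C. Hirche, C. Rouzé, and D. S. França, "Quantum differential privacy: An information theory perspective," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[6] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Trans. Database Syst.*, vol. 39, 2014.

[7] T. Nuradha, Z. Goldfeld, and M. M. Wilde, "Quantum pufferfish privacy: A flexible privacy framework for quantum systems," *IEEE Trans. Inf. Theory*, vol. 70, 2024, arXiv:2306.13054.

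[8] T. Nuradha, S. Bhalerao, C. Hirche, M. M. Wilde, and M. Xu, "Super-multiplicativity of the noncommutative minimum and applications to quantum privacy and hypothesis testing," arXiv:2611.30038.

[9] D. Alabi and T. Nuradha, "When does quantum differential privacy compose?" arXiv:2601.00337.

[10] J. Guan and Y. Qin, "Parallel composition of quantum differential privacy: The role of measurement restrictions," arXiv:2612.30440.

[11] T. Nuradha, V. Singh, and M. M. Wilde, "Measured hockey-stick divergence and its applications to quantum pufferfish privacy," arXiv:2501.12359.

[12] H.-C. Cheng, A. Winter, and N. Yu, "Discrimination of quantum states under locality constraints in the many-copy setting," *Commun. Math. Phys.*, vol. 404, 2023.

[13] T. Rippchen, S. Sreekumar, and M. Berta, "Locally-measured Rényi divergences," arXiv:2405.05037.

[14] D. P. DiVincenzo, D. W. Leung, and B. M. Terhal, "Quantum data hiding," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

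[15] M. Piani, "Relative entropy of entanglement and restricted measurements," *Phys. Rev. Lett.*, vol. 103, 160504, 2009.

[16] K. Horodecki, Ł. Pankowski, M. Horodecki, and P. Horodecki, "Low-dimensional bound entanglement with one-way distillable cryptographic key," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[17] J. Siciak, "Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$," *Ann. Polon. Math.*, vol. 22, 1969.

[18] W.-J. Jiang, J.-T. Qiu, and X.-D. Yu, "Spectral bounds for the partial transpose," arXiv:2609.06617.

## Appendix A: Proof of Lemma 3

Write $a=re^{\mathrm i\vartheta}$ with $2\le r\le e^\Lambda/2$ and $0\le\vartheta\le\pi$. Set $\ell:=\Lambda+4-\ln r\in[4,2\Lambda]$ and $\chi:=\vartheta-\pi/2$. The hypothesis implies
$$
\varphi(a)\le r\sin^2\vartheta+8r/\ell^2. \tag{14}
$$
In particular, $\varphi(a)\le33r/\ell^2$ wherever $\ell\sin\vartheta\le5$.

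On the open set $\Omega:=\{2<r<e^\Lambda/2,\ \ell\sin\vartheta>4\}$, consider the harmonic functions
$$
h_1(a):=\operatorname{Im}\frac{a}{\Lambda+4-\log(-\mathrm ia)}=r\,\frac{\ell\sin\vartheta+\chi\cos\vartheta}{\ell^2+\chi^2},\qquad h_2(a):=-\operatorname{Im}\frac1a=\frac{\sin\vartheta}r.
$$
Since $-2\le\chi\cos\vartheta\le0$ and $|\chi|\le\ell$, we have $r/\ell^2\le h_1\le r/\ell$ on $\overline\Omega$.

We check that $\varphi\le33h_1+4h_2$ on $\partial\Omega$. On the inner arc $r=2$, (14) gives $\varphi\le4h_2+8h_1$. At every other boundary point, either $\ell\sin\vartheta=4$ or $\ell=4+\ln2<5$. There $\varphi\le33r/\ell^2\le33h_1$.

By the maximum principle, $\varphi\le33r/\ell+4/r$ on $\overline\Omega$. The remaining points of the upper half-annulus satisfy $\ell\sin\vartheta\le4$, so the same bound holds there. Applying the argument to $\varphi(\bar a)$ covers the lower half-annulus.

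On the circle $r=R$, we have $\ell\ge\Lambda/2$, and so $\varphi\le66R/\Lambda+4/R$. The maximum principle extends this bound to the disc. ∎

## Appendix B: Proof of Proposition 2

We construct a positive operator $M_1$ with the required expectations, and a second operator $M_2$ whose partial transpose is almost positive. We then show that they are close in the norm
$$
\|Z\|_*:=\min\{\|Z_1\|_\infty+\|Z_2^\Gamma\|_\infty:\ Z=Z_1+Z_2\},
$$
which allows us to merge them into one PPT test. Throughout, $n$, and hence $T$, is sufficiently large.

### A. Tensor Powers

On $m$ releases, let $N:=\sum_i\Pi^{(i)}$ and $S:=\sum_iD^{(i)}$. For complex $\alpha,\beta$, define
$$
L(\alpha,\beta):=(I+\alpha\Pi+\beta D)^{\otimes m}.
$$
Each factor has eigenvalues $1$ and $1+\alpha\pm\beta$. Since $D^2=\Pi$, for complex $\phi,\xi$ we have
$$
e^{\mathrm i\phi N+\mathrm i\xi S}=L\big(e^{\mathrm i\phi}\cos\xi-1,\ \mathrm ie^{\mathrm i\phi}\sin\xi\big). \tag{15}
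$$

Each factor of $L(\alpha,\beta)^\Gamma$ equals $I+\alpha(2\Pi_0/n-\Pi)+\beta E$. Its eigenvalues are $1-\alpha+2\alpha/n$ on the range of $\Pi$, and $1+2\alpha/n$, $1\pm\beta/n$, or $1$ elsewhere.

Fix an orthonormal common eigenbasis of $\Pi,\Pi_0,E$, and take its $m$-fold product. For a vector of this basis, let $\nu$ and $z$ be the eigenvalues of $N$ and $\sum_iE^{(i)}$. Note that $|z|\le m/n=2T$. If $\alpha=O(T^{-2})$ and $\beta=O(T^{-1})$, the corresponding eigenvalue of $L(\alpha,\beta)^\Gamma$ is
$$
(1-\alpha)^\nu e^{\beta z}\exp\!\Big(O\Big(\frac{m|\alpha|}{n}+\frac{m|\beta|^2}{n^2}\Big)\Big)=(1-\alpha)^\nu e^{\beta z}\big(1+O(1/T)\big). \tag{16}
$$
All eigenvalue estimates below are uniform over this basis.

**Lemma 6** (Bound near the identity). *If $|\alpha|\le2T^{-2}$ and $|\beta|\le T^{-4}$, then $\|L(\alpha,\beta)\|_*\le3$.*

*Proof.* Fix $\beta$. The function $v(\alpha):=\ln\|L(\alpha,\beta)\|_*$ is subharmonic, being the logarithm of a norm of a vector-valued polynomial. On the square $|\operatorname{Re}\alpha|,|\operatorname{Im}\alpha|\le3T^{-2}$, we have $v\le m$ and
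$$
|1\pm\alpha|\le1\pm\operatorname{Re}\alpha+|\alpha|^2/2\le1\pm\operatorname{Re}\alpha+9T^{-4}.
$$
Let $h:=10T^{-4}$. In this square, $\operatorname{Re}\alpha\le-h$ implies $\|L\|_\infty\le1$. By (16), $\operatorname{Re}\alpha\ge h$ implies $\|L^\Gamma\|_\infty\le2$.

It remains to consider the rectangle $|\operatorname{Re}\alpha|\le h$, $|\operatorname{Im}\alpha|\le3T^{-2}$. The inequality
$$
v(\alpha)\le\ln2+2m\,\frac{\cos(\operatorname{Re}\alpha/h)\cosh(\operatorname{Im}\alpha/h)}{\cosh(3T^{-2}/h)}
$$
holds on its boundary, since $\cos1>1/2$. The right side is harmonic, so the inequality also holds inside. For $|\operatorname{Im}\alpha|\le2T^{-2}$, the last term is at most $4me^{-T^2/10}\le8Tn^{-3/2}$, which tends to zero. ∎

### B. The Operator $M_1$

Let $w(s):=(1-s^2)^2/8$. With $b_0=3$, $b_{\pm1}=-2$, and $b_{\pm2}=1/2$, define
$$
\Psi(u,v):=\sum_{j=-2}^2b_je^{\mathrm iju+j^2v/2}=3-4e^{v/2}\cos u+e^{2v}\cos2u.
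$$
For real $u$, we have $\Psi(u,0)=2(1-\cos u)^2\in[0,8]$. Minimizing the quadratic in $\cos u$ also gives
$$
\Psi(u,v)\ge-(e^v-1)^2(1+2e^{-v})\ge-9v^2\qquad\text{for }0\le v\le1. \tag{17}
$$

In terms of the commuting operators $A:=N/T^2$ and $U:=I+S/T$, set
$$
G:=\frac12\int_{-1}^1e^{\mathrm isA}\,\Psi(w(s)U,0)\,ds,\qquad G_0:=\frac12\int_{-1}^1\Psi(w(s)U,0)\,ds,
$$
$$
H:=I-\frac12\int_{-1}^1e^{\mathrm isA}\,ds=I-\operatorname{sinc}A,
$$
where $\operatorname{sinc}a:=\sin(a)/a$. We use the elementary bounds
$$
\tfrac17\min\{a^2,1\}\le1-\operatorname{sinc}a\le\min\{a^2,2\}\qquad\text{for }a\ge0. \tag{18}
$$
Since $w$ is even, $e^{\mathrm isA}$ can be replaced by $\cos(sA)$ in these integrals. Hence $0\le G_0-G\le8H$. For a constant $K\ge8$ chosen below, the operator $M_1:=G+KH$ satisfies
$$
0\le G_0\le M_1\le G_0+KH\le(8+2K)I. \tag{19}
$$

By (13), in the state $\omega_\pm^{\otimes m}$ the outcome of $N$ is binomial, with mean $T$ and variance at most $T$, and $S=\pm N$ with probability one.

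Under $\omega_-^{\otimes m}$, the expectations of $U^2$ and $A^2$ are therefore at most $1/T$ and $2/T^2$. Also, $G_0\le U^2$ and $H\le A^2$.

Under $\omega_+^{\otimes m}$, Markov's inequality shows that $U\in[1,3]$ with probability at least $1/2$. On that interval, the continuous function $u\mapsto\frac12\int_{-1}^1\Psi(w(s)u,0)\,ds$ has a positive minimum. Thus (19) gives, for a constant $c_1>0$,
$$
\operatorname{Tr}[M_1\omega_+^{\otimes m}]\ge c_1,\qquad\operatorname{Tr}[M_1\omega_-^{\otimes m}]=O(1/T). \tag{20}
$$

### C. The Operator $M_2$

For a vector of the fixed basis, write $a:=\nu/T^2$.

*Replacing $H$.* By (15), $e^{\mathrm isA}=L(e^{\mathrm is/T^2}-1,0)$. Define
$$
H':=I-\frac12\int_{-1}^1L(1-e^{-\mathrm is/T^2},0)\,ds.
$$
The numbers $e^{\mathrm is/T^2}-1$ and $1-e^{-\mathrm is/T^2}$ lie in the disc $|\alpha|\le T^{-2}$ and differ by at most $T^{-4}$. On that disc, Lemma 6 and Cauchy's estimate give $\|\partial_\alpha L(\alpha,0)\|_*\le3T^2$. Hence
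$$
\|H-H'\|_*\le3T^{-2}. \tag{21}
$$
By (16), the eigenvalue of $(H')^\Gamma$ is $1-\operatorname{sinc}a+O(1/T)$.

*Replacing $G$.* By (15),
$$
G=\frac12\int_{-1}^1\sum_{j=-2}^2b_je^{\mathrm ijw(s)}L(\alpha_j(s),\beta_j(s))\,ds, \tag{22}
$$
where, uniformly for complex $s$ with $|s|\le1$,
$$
\begin{aligned}
\alpha_j&:=e^{\mathrm is/T^2}\cos(jw/T)-1=T^{-2}\big(\mathrm is-j^2w^2/2\big)+O(T^{-4}),\\
\beta_j&:=\mathrm ie^{\mathrm is/T^2}\sin(jw/T)=(\mathrm ijw/T)\big(1+O(T^{-2})\big).
\end{aligned} \tag{23}
$$
The integrand in (22) is entire. We may thus integrate from $-1$ to $1$ along the lower unit semicircle, whose points are $s=e^{-\mathrm i\vartheta}$ with $\vartheta\in[0,\pi]$. There $\operatorname{Re}(\mathrm is)=\sin\vartheta$ and $|w|=\frac12\sin^2\vartheta$, so $|j^2w^2/2|\le\frac12\sin\vartheta$. It follows that
$$
|1-\alpha_j|\le1-\frac{\sin\vartheta}{2T^2}+O(T^{-4}). \tag{24}
$$

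Let $G'$ be the contribution of the arc $\sin\vartheta\ge T^{-7/4}$. The two omitted arcs have total length $O(T^{-7/4})$. On them, $|\alpha_j|\le2T^{-2}$ and $|\beta_j|=O(T^{-9/2})$, so Lemma 6 applies. Therefore
$$
\|G-G'\|_*=O(T^{-7/4}). \tag{25}
$$
On the retained arc, (24) gives $|1-\alpha_j|\le1$. Also, $\beta_jz=O(1)$. By (16), every eigenvalue of $(G')^\Gamma$ is thus $O(1)$.

For $a\le1$, we need a sharper estimate. In this range, (16) and (23) show that the partial transpose of the integrand in (22) has eigenvalue
$$
e^{-\mathrm ias}\,\Psi\big(w(s)(1+z/T),\ aw(s)^2\big)+O(1/T),
$$
uniformly for $|s|\le1$. The main term is entire in $s$ and is $O(1)$ on the unit disc. We restore the omitted arcs and move the contour for the main term back to $[-1,1]$. The eigenvalue of $(G')^\Gamma$ becomes
$$
\frac12\int_{-1}^1\cos(as)\,\Psi\big(w(s)(1+z/T),\ aw(s)^2\big)\,ds+O(1/T).
$$
Here $0\le\cos(as)\le1$, so (17) bounds the first term below by $-9a^2$.

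Combining the cases $a\le1$ and $a>1$, the real part of every eigenvalue of $(G')^\Gamma$ is at least $-C_2\min\{a^2,1\}-O(1/T)$, for a constant $C_2$.

Fix $K:=\max\{8,7C_2\}$, and let $M_2$ be the Hermitian part of $G'+KH'$. Taking Hermitian parts commutes with $\Gamma$ and does not increase $\|\cdot\|_*$. By (18), (21), and (25),
$$
-O(1/T)\,I\le M_2^\Gamma\le O(1)\,I,\qquad\|M_1-M_2\|_*=O(1/T). \tag{26}
$$

### D. Completion of the Proof

By (26), we can write $M_1-M_2=Z_1+Z_2$ with $Z_1,Z_2$ Hermitian and $\|Z_1\|_\infty+\|Z_2^\Gamma\|_\infty=O(1/T)$. Set
$$
M_0:=M_1-Z_1=M_2+Z_2.
$$
The first expression and (19) control the spectrum of $M_0$. The second expression and (26) control the spectrum of $M_0^\Gamma$. Both spectra lie in $[-C_3/T,\,C_3]$ for a constant $C_3$. Hence
$$
M:=\frac1{2C_3}\Big(M_0+\frac{C_3}T\,I\Big)\in\mathcal M_{\rm PPT}.
$$
Since $\|2C_3M-M_1\|_\infty=O(1/T)$, the claimed acceptance probabilities follow from (20). ∎
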